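\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.25cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dimension-free stability of norm-constrained approximation for random complex symmetric tensors\\ of nearly generic rank}
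\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With a few exceptions, a general symmetric tensor of subgeneric rank has a unique Waring decomposition. We ask whether an approximate decomposition must be close to it.

We consider sums of $r$ powers of fixed degree $d\ge3$ of independent Gaussian vectors in $\C^n$, with weights of comparable size, where $r$ is at most a fixed fraction $\alpha<1$ of the generic rank. With probability tending to one as $n$ grows, the following holds for every $r$-term decomposition whose $(d-1)$-st Khatri--Rao power has bounded operator norm: its distance to the true decomposition is at most a constant times its residual. The constant depends neither on $n$ nor on $r$. Least squares under this norm constraint therefore tolerates adversarial noise of constant relative size.

The statement fails above the generic rank. For $r\gg n^{d-2}$ it also fails if only the individual vectors are bounded. The proof measures nonlinear terms in nuclear norm and counts competing decompositions while the random vectors are revealed with increasing precision.
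\end{abstract}

\noindent\textbf{Keywords:} symmetric tensor decomposition, identifiability, low rank approximation, Gauss--Newton method, nuclear norm, random matrices.

\noindent\textbf{MSC:} 15A69, 14N07, 60B20, 65K10.

\section{Introduction}

Let $\cS^d$ be the space of symmetric tensors of order $d\ge3$ on $\C^n$, of dimension $N=\binom{n+d-1}{d}$. A Waring decomposition of $\mathbf t\in\cS^d$ is an expression
\begin{equation}\label{waring}
\mathbf t=\psi(V):=\sum_{i=1}^r v_i^{\otimes d},\qquad V=[v_1,\dots,v_r]\in\C^{n\times r}.
\end{equation}
For $n\ge6$ a general tensor needs $r_g=\lceil N/n\rceil\sim n^{d-1}/d!$ terms \cite{AH}. If $r<r_g$ and $V$ is general, the terms of \eqref{waring} are determined by $\mathbf t$, apart from three exceptional cases \cite{COV}.

In applications one only knows a perturbation $\mathbf p$ of $\mathbf t$. One then solves the symmetric tensor approximation problem
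\[
\text{(STA)}\qquad \min_{X\in\C^{n\times r}}\tfrac12\|\psi(X)-\mathbf p\|^2
\]
and reads $X$ as an estimate of $V$. Khouja, Khalil and Mourrain \cite{KKM} developed Newton and Gauss--Newton methods for this problem over $\C$. They motivate it by identifiability, and they test their methods on perturbed sums of powers of Gaussian vectors. This leaves a basic question: does a small residual imply that $X$ is close to $V$?

Generic identifiability gives no quantitative answer. The secant variety may have exponentially large degree, and another of its sheets could pass extremely close to $\mathbf t$. The condition number of Breiding and Vannieuwenhoven \cite{BV} describes only infinitesimal changes of $V$, so it does not detect such a sheet.

Global results are known for much smaller ranks. The robust form of Kruskal's theorem in \cite{BCV} covers $r=O(n)$. The smoothed analysis of \cite{BCMV} reaches $r$ of order $n^{\lfloor(d-1)/2\rfloor}$ with inverse polynomial noise. For random real vectors, sum-of-squares and spectral methods reach $n^{3/2}$ for $d=3$ and $n^2$ for $d=4$, up to logarithmic factors \cite{MSS,HSS}. These last results are proved by analyzing an efficient algorithm, and there is evidence that no such algorithm exists beyond $n^{d/2}$ \cite{Wein}. A different argument is thus needed between $n^{d/2}$ and the generic rank. The general problem of finding robust versions of uniqueness theorems is raised in \cite{Vij}.

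\subsection{Contributions}

We answer the question for complex Gaussian vectors with weights of comparable size, at every rank $r\le\alpha N/n$ with fixed $\alpha<1$. The vectors are scaled to have norm of order one. We call $X$ \emph{admissible} if
\[
\big\|[x_1^{\otimes(d-1)},\dots,x_r^{\otimes(d-1)}]\big\|_\op\le K,
\]
where $K$ is any fixed constant. This condition bounds the largest eigenvalue of the $r\times r$ matrix $[\langle x_i,x_j\rangle^{d-1}]$, so it is easy to check. The true decomposition satisfies it with high probability when $K$ is large enough.

Theorem \ref{main} states that, with probability $1-O(n^{-2})$, every admissible $X$ satisfies
\begin{equation}\label{intro}
\sum_{i=1}^r\|x_i-v_i\|^2\le C\,\|\psi(X)-\psi(V)\|^2
\end{equation}
after its columns are permuted and multiplied by $d$-th roots of unity. The constant $C$ is independent of $n$ and $r$. We do not assume that $X$ is close to $V$, or that it is non-defective.

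Since $\|\psi(V)\|$ is of order $\sqrt r$, an arbitrary perturbation of relative size $\varepsilon$ causes a root mean square error $O(\varepsilon)$ on the vectors of the best admissible approximation. For Gaussian noise of variance $\sigma^2\le c/n$ per coordinate, the total squared error is $O(\sigma^2nr)$, the order given by the number of parameters. Both the rank restriction and the admissibility condition are needed. Inequality \eqref{intro} fails when $nr>N$. For $r\gg n^{d-2}$ it also fails among decompositions that merely have bounded columns.

The proof is a quantitative form of the principle, used in \cite{CO,COV}, that two decompositions of a general tensor must span the same tangent space. The difficulty is to bound the number of competitors. If $\|X-V\|_F^2=k$, then the nonlinear part of $\psi(X)-\psi(V)$ has nuclear norm $O(k)$. At resolution $\sqrt k$ this leaves only $\exp(O(nk))$ competitors. We show that, unless $X$ essentially just reweights the true terms, the two tangent spaces differ in the equivalent of $cnk$ directions. When $V$ is revealed with increasing precision, these directions eliminate all competitors in a bounded number of steps.

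\subsection{Outline}

Section \ref{prelim} fixes the notation and collects standard estimates. Section \ref{tangent} studies the tangent spaces of a random decomposition, with one proof deferred to Appendix \ref{app}. Section \ref{stability} proves the stability theorem and applies it to least squares and to the Gauss--Newton iteration. Section \ref{sharp} gives the two counterexamples, and Section \ref{conclusion} concludes.

\section{Notation and preliminaries}\label{prelim}

Put $m=d-1$. We identify symmetric tensors with forms and vectors with linear forms. Thus $fg$ is the symmetrized tensor product and $v^j=v^{\otimes j}$. The Euclidean norm $\|\cdot\|$ on $\cS^j$ is the apolar norm, and $\|fg\|\le\|f\|\|g\|$. The canonical basis of $\C^n$ is $(\be_a)$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms, $M^+$ is the pseudoinverse, and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. The orthogonal projector on a subspace $T$ is $P_T$, and $P^\perp=I-P$.

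For $X=[x_i]$ and $\Delta=[\delta_i]$ in $\C^{n\times r}$ define
\[
A(X)=[x_1^m,\dots,x_r^m],\qquad J(X)\Delta=d\sum_{i=1}^r x_i^m\delta_i .
\]
Then $J(X)$ is the differential of $\psi$ at $X$, and we denote its image by $T(X)$. The map $J(X)$ depends linearly on $A(X)$, because $J(X)\Delta$ is $d$ times the symmetrization of $A(X)\Delta^t$. Operator norm bounds on $A$, or on its differences, therefore pass to $J$ with a factor $d$. The distance between decompositions is
\[
\dist(X,V)^2=\min_{\pi\in\mathfrak S_r,\ \zeta_i^d=1}\ \sum_{i=1}^r\|\zeta_ix_{\pi(i)}-v_i\|^2 .
\]

All Gaussian vectors are complex and circularly symmetric. A matrix $G\in\C^{n\times r}$ is \emph{standard} if its entries are independent centered Gaussians of variance $1/n$. Throughout the paper, $d\ge3$, $\alpha\in(0,1)$ and $\kappa,K\ge1$ are fixed, and
\begin{equation}\label{model}
r\le\alpha N/n,\qquad V=G\Lambda,\qquad \Lambda=\diag(\lambda_i),\qquad \kappa^{-1}\le|\lambda_i|\le\kappa,
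\end{equation}
where $G$ is standard and $\Lambda$ is deterministic. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We assume that $n$ is large, since a bound $1-Cn^{-2}$ on a probability is empty otherwise.

\begin{definition}
The nuclear norm $\|\cdot\|_*$ on $\cS^j$ has as unit ball the convex hull of $\{u^j:\|u\|\le1\}$. Its dual is the spectral norm $\|f\|_\sigma=\max_{\|u\|=1}|\langle f,u^j\rangle|$. For $k>0$ let
\[
\cB^j_k=\{a+b:\ a,b\in\cS^j,\ \|a\|\le\sqrt k,\ \|b\|_*\le k\},\qquad \cB_k=\cB_k^d .
\]
\end{definition}

We have $\|f\|\le\|f\|_*$, and polarization gives $\|u_1\cdots u_j\|_*\le C\prod_i\|u_i\|$ for $j\le d$. Write
\begin{equation}\label{taylor}
\Phi(V,\Delta):=\psi(V+\Delta)-\psi(V)=J(V)\Delta+R(V,\Delta),\qquad
R(V,\Delta)=\sum_{i=1}^r\sum_{l=2}^d\binom dl v_i^{d-l}\delta_i^l .
\end{equation}
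If the columns of $V$ and $\Delta$ are bounded by a constant, then $\|R(V,\Delta)\|_*\le C\|\Delta\|_F^2$.

\begin{lemma}\label{cover}
For $j\le d$ and $s,t>0$, the set $\{b\in\cS^j:\|b\|_*\le s\}$ is covered by at most $\exp(Cns^2/t^2)$ Euclidean balls of radius $t$.
\end{lemma}
\begin{proof}
On the unit ball we have $\|u^j-w^j\|\le j\|u-w\|$. By the Sudakov--Fernique inequality, a Gaussian tensor with identity covariance has expected spectral norm at most $C\sqrt n$. The set therefore has Gaussian width at most $Cs\sqrt n$. By Sudakov's minoration, a set of Gaussian width $w$ is covered by $\exp(Cw^2/t^2)$ balls of radius $t$. See \cite[Chapter 7]{Ver} for both inequalities.
\end{proof}

\begin{lemma}\label{smallball}
Let $\xi$ be a centered Gaussian vector with covariance at least $M/n$, where $0\le M\le bI$. For every fixed vector $y$ and all $t,\lambda>0$,
\[
\PP(\|y+\xi\|\le t)\le\exp(\lambda nt^2)\,(1+\lambda b)^{-\tr M/b}.
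\]
\end{lemma}
\begin{proof}
Gaussian integration gives $\E\exp(-\lambda n\|y+\xi\|^2)\le\det(I+\lambda M)^{-1}$. By concavity, $\log(1+\lambda x)\ge(x/b)\log(1+\lambda b)$ on $[0,b]$. Markov's inequality ends the proof.
\end{proof}

\begin{lemma}\label{proj}
Let $M,M'$ be matrices of the same size with $\sigma_{\min}\ge s>0$, and let $P,P'$ be the projectors on their images. Then $\|P-P'\|\le2\|M-M'\|/s$, in operator norm and in Frobenius norm.
\end{lemma}
\begin{proof}
We have $P-P'=P'^\perp P-P'P^\perp$ and $P'^\perp P=P'^\perp(M-M')M^+$. The second term is treated in the same way after taking adjoints.
\end{proof}

We will use Gaussian hypercontractivity \cite[Chapters 5 and 6]{Jan}. For a polynomial $F$ of bounded degree in Gaussian variables, it gives $\E|F|^6\le C(\E|F|^2)^3$ and $\PP(|F|>t\,\E|F|)\le C\exp(-ct^{c})$.

\begin{lemma}\label{upper}
Let $G,G'$ be independent standard matrices. With probability at least $1-Cn^{-2}$, every coefficient of the matrix polynomial $s\mapsto A(G+sG')$ has operator norm at most $C$. In particular $\|A(G)\|_\op\le C$.
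\end{lemma}
\begin{proof}
We use the following case of Tikhomirov's theorem \cite{Tik}. Let $\xi_1,\dots,\xi_{2D}$ be independent copies of a centered isotropic vector in $\mathbb R^D$ whose one-dimensional marginals have bounded sixth moments. Then $\|\sum\xi_i\xi_i^t\|_\op\le C(D+\max\|\xi_i\|^2)$ with probability at least $1-1/D$.

For a column $g$ of $G$, the vector $g^m$ is circularly symmetric with covariance $m!\,n^{-m}I$ on $\cS^m$. After scaling, it is isotropic in real dimension $D=2\dim\cS^m\ge r$. Hypercontractivity gives the moment condition, and $\|g\|\le2$ except with probability $\exp(-cn)$. Hence $\|A(G)\|_\op\le C$ with the required probability.

The same bound applies to the standard matrices $(G+\zeta G')/\sqrt2$ with $\zeta^d=1$. The coefficient of $s^l$ is the average of $\zeta^{-l}A(G+\zeta G')$ over these $\zeta$.
\end{proof}

\section{The tangent spaces of a random decomposition}\label{tangent}

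A decomposition $V$ is non-defective in the sense of \cite{KKM} when $J(V)$ is injective. We need this property with a uniform constant.

\begin{proposition}\label{lower}
Under \eqref{model}, we have $\sigma_{\min}(J(V))\ge c$ with probability at least $1-Cn^{-2}$.
\end{proposition}

The proof is in Appendix \ref{app}.

Let $I_1,\dots,I_\ell$ be disjoint sets of $\lfloor n/\ell\rfloor$ coordinates, and let $\pi_b$ set the coordinates in $I_b$ to zero. On tensors, $\pi_b$ acts in every mode. If the constant $\ell$ is large, then the rank condition in \eqref{model} holds in $n-\lfloor n/\ell\rfloor$ variables, with $(1+\alpha)/2$ in place of $\alpha$.

Let $\cE$ be the event that each of the matrices $U=V,\pi_1V,\dots,\pi_\ell V$, regarded in its own variables, satisfies
\[
\sigma_{\min}(J(U))\ge c_0,\qquad\|A(U)\|_\op\le K_0,\qquad
\frac1{2\kappa}\le\|u_i\|\le2\kappa,\qquad|\langle u_i,u_j\rangle|\le n^{-1/3}\quad(i\ne j).
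\]
By Proposition \ref{lower}, Lemma \ref{upper} and Gaussian tail bounds, we can choose $c_0$ and $K_0$, independently of $\ell$ and $K$, so that $\PP(\cE)\ge1-C\ell n^{-2}$.

For any $w\in\C^n$, both $w\sum\omega_iu_i^m$ and $\sum\omega_iu_i^d$ have the form $J(U)\Delta/d$. The columns of $\Delta$ are $\omega_iw$ in the first case and $\omega_iu_i$ in the second. So on $\cE$, for $j\in\{m,d\}$ and $\omega\in\C^r$,
\begin{equation}\label{riesz}
c_*\|\omega\|\le\Big\|\sum_i\omega_i(\pi_bv_i)^j\Big\|\le\Big\|\sum_i\omega_iv_i^j\Big\|\le C_*\|\omega\|,
\end{equation}
where $c_*$ and $C_*$ do not depend on $\ell$. We now fix $\ell$ so large that $(1+C_*/c_*)\sqrt{m/\ell}\le1/2$.

The next lemma says that a combination of many true terms cannot be close to a tensor of small nuclear norm. Put $[\omega]=(\sum_i\min(|\omega_i|^2,1))^{1/2}$. This is a $1$-Lipschitz function of $\omega$.

\begin{lemma}\label{weights}
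For every $\chi\in(0,1)$ there is $\eta\in(0,\chi)$ with the following property. Let $j=d$ and $k>0$, or let $j=m$ and $0<k\le n^{1/3}$. The probability that $\cE$ holds and some $\omega\in\C^r$ satisfies
\[
\sum_i\omega_iv_i^j\in\eta\cB^j_k,\qquad[\omega]^2\ge\chi k
\]
is at most $\exp(-\eta nk)$.
\end{lemma}
\begin{proof}
By Lemma \ref{cover}, the set $\eta\cB_k^j$ is covered by $\exp(C\eta nk)$ fixed balls of radius $2\sqrt{\eta k}$. Fix one of them, with center $y$. Put $\pi=\pi_1$ and condition on a value of $\pi V$ that satisfies the bounds in $\cE$. Let $\omega^y$ minimize $\|\sum\omega_i(\pi v_i)^j-\pi y\|$. It depends only on $y$ and $\pi V$.

Suppose that $\cE$ holds and that some $\omega$ as in the statement gives a tensor in this ball. By \eqref{riesz}, $\|\omega-\omega^y\|\le C\sqrt{\eta k}$. If $\eta$ is small compared with $\chi$, it follows that
\[
[\omega^y]^2\ge\chi k/4,\qquad\Big\|\sum_i\omega_i^yv_i^j-y\Big\|\le C\sqrt{\eta k}.
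\]
Keep only the entries whose last index is in $I_1$ and whose other indices are not. This shows that
\[
\xi=\sum_i\omega^y_i\,w_i\otimes(v_i-\pi v_i),\qquad w_i=(\pi v_i)^{j-1},
\]
lies within $C\sqrt{\eta k}$ of a fixed vector.

Choose numbers $0\le a_i\le\min(|\omega_i^y|^2,1)$ with sum $\chi k/4$. Conditionally on $\pi V$, the vector $\xi$ is a centered Gaussian with covariance at least $M/n$, where
\[
M=\kappa^{-2}\Big(\sum_i a_iw_iw_i^*\Big)\otimes I_{|I_1|}.
\]
We have $\tr M\ge c\chi nk$, and we claim that $\|M\|_\op\le C$. For $j=d$ this follows from $\|A(\pi V)\|_\op\le K_0$. For $j=m$, the Gram matrix of the vectors $\sqrt{a_i}\,w_i$ has a bounded diagonal, and its off-diagonal part has Frobenius norm at most $n^{-1/3}\sum a_i\le1$.

Lemma \ref{smallball} with $\lambda=1$ and a union bound over the balls give the probability $\exp(C\eta nk-c\chi nk)$. This is at most $\exp(-\eta nk)$ for small $\eta$.
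\end{proof}

For $x\ne0$, let $\vartheta(x)$ be the sine of the smallest angle between $\C x$ and one of the lines $\C v_i$. Put $\vartheta(0)=0$, and let $W$ be the image of $A(V)$.

\begin{lemma}\label{trisecant}
With probability at least $1-Cn^{-2}$, every unit vector $u$ satisfies $\|P_W^\perp u^m\|\ge c\,\vartheta(u)$.
\end{lemma}
\begin{proof}
We work on $\cE$. Let $\delta\perp v_i$ and $f=v_i^{m-1}\delta-A(V)\omega$. Then $d\,v_if=J(V)\Delta$ for a matrix $\Delta$ whose $i$-th column is $\delta-\omega_iv_i$. Hence $\|f\|\ge c\|\delta\|$ for every $\omega$. Expanding $u^m$ about the nearest line $\C v_i$ now gives $\|P_W^\perp u^m\|\ge c\vartheta(u)-C\vartheta(u)^2$. This proves the claim when $\vartheta(u)$ is below a small constant $\vartheta_0$.

For the other vectors, apply Lemma \ref{weights} with $j=m$, a small constant $\chi$, and $k=\eta^{-2}$. Suppose that $\|u^m-\sum a_iv_i^m\|\le\eta$. Then $\sum\sqrt k\,a_iv_i^m\in\eta\cB_k^m$. Outside an event of probability $\exp(-n/\eta)$, this implies $\sum\min(k|a_i|^2,1)<\chi k$. The set $I=\{i:k|a_i|^2>1\}$ therefore has at most $k$ elements, and $\sum_{i\notin I}|a_i|^2<\chi$. Put $\hat v_i=v_i/\|v_i\|$. By \eqref{riesz}, there are coefficients $a'_i$ such that
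\[
\Big\|u^m-\sum_{i\in I}a_i'\hat v_i^m\Big\|\le C\sqrt\chi .
\]
Since $|I|$ is bounded, the Gram matrices of $(\hat v_i)_{i\in I}$ and $(\hat v_i^m)_{i\in I}$ are within $o(1)$ of the identity. Taking the inner product with $u^m$ and using Cauchy--Schwarz gives
\[
1-C\sqrt\chi\le(1+C\sqrt\chi+o(1))\max_i|\langle u,\hat v_i\rangle|^{m-1}.
\]
For small $\chi$ this forces $\vartheta(u)<\vartheta_0$. So $\|P_W^\perp u^m\|>\eta$ whenever $\vartheta(u)\ge\vartheta_0$.
\end{proof}

\begin{proposition}\label{transverse}
With probability at least $1-Cn^{-2}$, every $X\in\C^{n\times r}$ satisfies
\[
\|P_{T(V)}^\perp J(X)\|_F^2\ge c\,n\sum_{j=1}^r\|x_j\|^{2m}\vartheta(x_j)^2 .
\]
\end{proposition}
\begin{proof}
The left side equals $d^2\sum_{j,a}\|P_{T(V)}^\perp(x_j^m\be_a)\|^2$, and $W\be_a\subset T(V)$. By Lemma \ref{trisecant}, it suffices to prove on $\cE$ that
\[
\sum_a\|P_{T(V)}^\perp(f\be_a)\|^2\ge cn
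\]
for every unit tensor $f\in\cS^m$ orthogonal to $W$.

An entry of $f$ involves at most $m$ of the sets $I_b$. Hence there is $b$ such that $\pi=\pi_b$ satisfies $\|f-\pi f\|^2\le m/\ell$. Let $w\in W$ minimize $\|\pi(f-w)\|$. Then $\|\pi w\|\le1$, so $\|w\|\le C_*/c_*$ by \eqref{riesz}. The choice of $\ell$ gives
\begin{equation}\label{half}
\|\pi(f-w)\|\ge|\langle\pi f,f-w\rangle|=|1-\langle f-\pi f,f-w\rangle|\ge1/2 .
\end{equation}

Now let $a\in I_b$, let $\Delta$ be arbitrary, and put $\varrho=\|f\be_a-J(V)\Delta\|$. Applying $\pi$ gives $\|J(\pi V)\pi\Delta\|\le\varrho$, so $\|\pi\Delta\|_F\le C\varrho$. Consequently $\Delta'=\Delta-\pi\Delta$ satisfies $\|f\be_a-J(V)\Delta'\|\le C\varrho$. Apply $\pi$ in the first $m$ modes and take the coordinate $a$ in the last one. This yields
\[
\Big\|\frac1d\,\pi f-\sum_i\Delta'_{ai}(\pi v_i)^m\Big\|\le C\varrho .
\]
By \eqref{half}, $\varrho\ge c$. Summing over $a\in I_b$ ends the proof.
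\end{proof}

\section{Stability for the STA problem}\label{stability}

Let $\cA_K=\{X\in\C^{n\times r}:\|A(X)\|_\op\le K\}$ be the set of admissible decompositions. It is compact, and its elements have columns of norm at most $K^{1/m}$.

\begin{theorem}\label{main}
Let $d\ge3$, $\alpha\in(0,1)$ and $\kappa,K\ge1$. There is $C=C(d,\alpha,\kappa,K)$ such that, for $V$ as in \eqref{model}, the following holds with probability at least $1-Cn^{-2}$. For every $X\in\cA_K$ and every splitting $\psi(X)-\psi(V)=a+b$ with $a,b\in\cS^d$,
\[
\dist(X,V)^2\le C\big(\|a\|^2+\|b\|_*\big).
\]
In particular, $\dist(X,V)^2\le C\|\psi(X)-\psi(V)\|^2$ for all $X\in\cA_K$.
\end{theorem}

The term $b$ allows for unmodelled rank-one terms, at a cost proportional to their total weight. We first exclude the competitors whose tangent space differs from $T(V)$. The remaining ones will be excluded by Lemma \ref{weights}.

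\subsection{Counting solutions of the linearized problem}

A set is \emph{$t$-separated} if the distances between its points exceed $t$.

\begin{definition}\label{pair}
Fix $k>0$. A pair of linear maps $J,J':\C^{n\times r}\to\cS^d$ is \emph{$(K_1,\gamma)$-transverse} if:
\begin{enumerate}
\item $\sigma_{\min}(J)\ge1/K_1$ and $\|J'-J\|_F\le K_1\sqrt{nk}$;
\item $\|P^\perp J'\|_F\ge\gamma\sqrt{nk}$, where $P$ is the projector on the image of $J$;
\item $J'$ is within Frobenius distance $\frac\gamma2\sqrt{nk}$ of a map of operator norm at most $K_1$.
\end{enumerate}
\end{definition}

The map $J'$ may be singular. In the next lemma each of its small singular values allows more solutions, but it also adds a constraint on the random vector, and the two effects cancel.

\begin{lemma}\label{count}
For $K_1\ge1$ and $\gamma>0$ there are constants $C_1>K_1^2$ and $C_2,c_2>0$, depending only on $K_1$ and $\gamma$, with the following property. Let $(J,J')$ be $(K_1,\gamma)$-transverse, let $y\in\cS^d$ and $\rho\in(0,1]$. Let $Z$ be a centered Gaussian element of $\C^{n\times r}$ with covariance at least $I/(K_1n)$. Let $\nu$ be the largest size of a $C_1\rho\sqrt k$-separated subset of
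\[
\big\{D:\ \|D\|_F\le C_1\sqrt k,\quad\|y+(J'-J)Z+J'D\|\le K_1\rho\sqrt k\big\}.
\]
Then $\E\nu\le(C_2\rho)^{c_2nk}$.
\end{lemma}
\begin{proof}
Let $s\le1/(2K_1)$ be a constant to be chosen. Let $\Pi$ be the projector on the right singular vectors of $J'$ with singular value below $s$, and let $q$ be its rank. On the image of $\Pi$, the map $J'-J$ is bounded below by $1/(2K_1)$. Hence $q\le4K_1^4nk$.

Let $P'$ be the projector on the image of $J'(I-\Pi)$. It has rank $nr-q$, and $P'J'=J'(I-\Pi)$. Put $\tilde J=J-J'\Pi$ and let $\tilde P$ be the projector on its image. Then
\[
\sigma_{\min}(\tilde J)\ge\frac1{2K_1},\qquad P'^\perp(J'-J)=-P'^\perp\tilde J,\qquad\|\tilde P-P\|_F\le4K_1s\sqrt q,
\]
where the last bound comes from Lemma \ref{proj}. Conditions 2 and 3 of Definition \ref{pair} give
\[
\gamma\sqrt{nk}\le\|P^\perp P'J'\|_F+\|J'\Pi\|_F\le K_1\|P^\perp P'\|_F+\tfrac\gamma2\sqrt{nk}+s\sqrt q .
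\]
We can therefore choose $s=s(K_1,\gamma)$ so that $\|\tilde P^\perp P'\|_F^2\ge c'nk$ with $c'=(\gamma/4K_1)^2$. Since $\tilde P$ has rank $nr$,
\begin{equation}\label{trace}
\tr(P'^\perp\tilde PP'^\perp)=q+\|\tilde P^\perp P'\|_F^2\ge q+c'nk .
\end{equation}

Put $C_1=4K_1/s$. Cover the ball of radius $C_1\sqrt k$ in the image of $\Pi$ by at most $(9/\rho)^{2q}$ balls of radius $C_1\rho\sqrt k/4$. Any two elements $D,D'$ of the set in the statement satisfy
\[
\|(I-\Pi)(D-D')\|_F\le2K_1\rho\sqrt k/s=C_1\rho\sqrt k/2.
\]
So each small ball contains $\Pi D$ for at most one point $D$ of a separated subset. If the ball with center $D_0$ contains such a point, then
\[
\|P'^\perp(y+J'D_0)-P'^\perp\tilde JZ\|\le2K_1\rho\sqrt k .
\]
The vector $P'^\perp\tilde JZ$ has covariance at least $bP'^\perp\tilde PP'^\perp/n$, where $b=1/(4K_1^3)$. Lemma \ref{smallball} with $\lambda=\rho^{-2}$, together with \eqref{trace}, gives
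\[
\E\nu\le(9/\rho)^{2q}\exp(4K_1^2nk)\,(\rho^2/b)^{q+c'nk}.
\]
The powers $\rho^{\pm2q}$ cancel. Since $q\le4K_1^4nk$, the claim follows with $c_2=2c'$.
\end{proof}

\subsection{Excluding transverse competitors}

\begin{proposition}\label{branch}
For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds with probability at least $1-C_\gamma n^{-2}$. There is no pair $(k,\Delta)$, with $k\in2^{\mathbb Z}$ and $k\ge n^{-1/2}$, such that
\begin{equation}\label{bad}
V+\Delta\in\cA_K,\quad\|\Delta\|_F^2\le k,\quad\|P_{T(V)}^\perp J(V+\Delta)\|_F\ge\gamma\sqrt{nk},\quad\Phi(V,\Delta)\in\varepsilon\cB_k .
\end{equation}
\end{proposition}
\begin{proof}
We will choose a small constant $\rho\le1/2$ and then an integer $L$. In this proof the constants $c,C$ do not depend on $\rho$ or $L$. Put $\tau_j=\rho^{j+2}$ for $0\le j\le L$, and $\varepsilon=\tau_L$.

\medskip\noindent\emph{Step 1: revealing $V$.}
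Let $G(t)$ be a matrix Brownian motion with $G(1)=G$, and put $V_j=G(1-\tau_j^2)\Lambda$. For $V'\in\{V_{j+1},V\}$, call the pair $(V_j,V')$ \emph{regular} if the columns of $V'-V_j$ have norm at most $C\tau_j$ and
\begin{gather*}
\sigma_{\min}(J(V_j))\ge c,\qquad\|A(V_j)\|_\op\le C,\qquad\|A(V')-A(V_j)\|_\op\le C\tau_j,\\
\|A(V')-A(V_j)-\mathrm DA(V_j)[V'-V_j]\|_\op\le C\tau_j^2 .
\end{gather*}
We can write $V_j=(1-\tau_j^2)^{1/2}G'\Lambda$ and $V'-V_j=\tau G''\Lambda$, with $\tau\le\tau_j$ and independent standard matrices $G',G''$. By Proposition \ref{lower} and Lemma \ref{upper}, the event $\cE'$ that $\cE$ holds and all these pairs are regular has probability at least $1-CLn^{-2}$. This event does not depend on $k$.

\medskip\noindent\emph{Step 2: a competitor is visible at every stage.}
Fix $k$. Let $\cD_j$ be the set of matrices $\Delta$ such that:
\begin{itemize}
\item $\|\Delta\|_F^2\le k$, and the columns of $V_j$ and $\Delta$ have norm at most $K_1$;
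\item $\Phi(V_j,\Delta)\in K_2\tau_j\cB_k$;
\item the pair $(J(V_j),J(V_j+\Delta))$ is $(K_1,\gamma/2)$-transverse.
\end{itemize}
This set depends only on $V_j$. We claim that, for suitable constants $K_1,K_2$ and small $\rho$, on $\cE'$ every solution of \eqref{bad} belongs to all the $\cD_j$.

The first condition is clear. For the second, use \eqref{taylor} and the bounds
\[
\|(J(V_j)-J(V))\Delta\|\le C\tau_j\sqrt k,\qquad\|R(V_j,\Delta)-R(V,\Delta)\|_*\le C\tau_jk .
\]
For the third, put $E(U)=J(U+\Delta)-J(U)$. Its $nr$ columns are $d((u_i+\delta_i)^m-u_i^m)\be_a$. Hence
\[
\|E(V_j)\|_F\le C\sqrt{nk},\qquad\|E(V_j)-E(V)\|_F\le C\tau_j\sqrt{nk}.
\]
We have $P_{T(U)}^\perp J(U+\Delta)=P_{T(U)}^\perp E(U)$, and Lemma \ref{proj} gives $\|P_{T(V_j)}-P_{T(V)}\|_\op\le C\tau_j$. Therefore
\[
\|P_{T(V_j)}^\perp J(V_j+\Delta)\|_F\ge(\gamma-C\tau_j)\sqrt{nk}.
\]
Finally, $J(V_j+\Delta)$ is within Frobenius distance $C\tau_j\sqrt{nk}$ of $J(V_j)+E(V)$. The latter has operator norm at most $C$, because $V+\Delta$ is admissible. This proves the claim.

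We take $K_1\ge\max(2K_2+2,\,2\kappa^2)$, and we let $C_1,C_2,c_2$ be the constants of Lemma \ref{count} for $(K_1,\gamma/2)$. If the pairs $(V_l,V_{l+1})$ with $l<j$ are all regular, let $\nu_j$ be the largest size of a $C_1\tau_j\sqrt k$-separated subset of $\cD_0\cap\dots\cap\cD_j$. Otherwise put $\nu_j=0$. Thus $\nu_j$ is a function of $V_0,\dots,V_j$.

\medskip\noindent\emph{Step 3: the initial count.}
For $\Delta\in\cD_0$, the tensor $J(V_0)\Delta=\Phi(V_0,\Delta)-R(V_0,\Delta)$ lies within $K_2\tau_0\sqrt k$ of the nuclear ball of radius $Ck$. By Lemma \ref{cover}, it lies in one of $\exp(Cnk/\tau_0^2)$ balls of diameter $K_1\tau_0\sqrt k$. The preimage of such a ball under $J(V_0)$ has diameter at most $K_1^2\tau_0\sqrt k$. Since $C_1>K_1^2$,
\begin{equation}\label{initial}
\nu_0\le\exp(Cnk/\tau_0^2).
\end{equation}

\medskip\noindent\emph{Step 4: the count decreases.}
Condition on $V_0,\dots,V_j$, and choose a separated set that realizes $\nu_j$. Every element of $\cD_0\cap\dots\cap\cD_{j+1}$ has the form $\Delta+\tau_jD$, with $\Delta$ in this set and $\|D\|_F\le C_1\sqrt k$. Fix $\Delta$ and put
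\[
J=J(V_j),\qquad J'=J(V_j+\Delta),\qquad Z=(V_{j+1}-V_j)/\tau_j .
\]
The matrix $Z$ is independent of the conditioning, and its covariance is at least $I/(K_1n)$. We claim that, if $(V_j,V_{j+1})$ is regular, then
\begin{equation}\label{linear}
\Phi(V_{j+1},\Delta+\tau_jD)-\Phi(V_j,\Delta)-\tau_j\big((J'-J)Z+J'D\big)\in CC_1^2\tau_j^2\,\cB_k .
\end{equation}
The left side is the remainder of the first order Taylor expansion of $\Phi$. We treat the two terms of \eqref{taylor} separately. The remainder of the first term is
\[
\big(J(V_{j+1})-J(V_j)-\tau_j\mathrm DJ(V_j)[Z]\big)\Delta+\tau_j\big(J(V_{j+1})-J(V_j)\big)D .
\]
By regularity, its Euclidean norm is at most $CC_1\tau_j^2\sqrt k$.

For the second term, let $z_i$ and $D_i$ be the columns of $Z$ and $D$. Every monomial of $R$ is at least quadratic in its second argument. So each monomial in the $i$-th summand of the remainder is divisible by one of
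\[
(\tau_jD_i)^2,\qquad(\tau_jD_i)(\tau_jz_i)\delta_i,\qquad(\tau_jz_i)^2\delta_i^2 .
\]
The vectors $z_i$, $\delta_i$, $\tau_jD_i$ and the columns of $V_j$ are bounded. The nuclear norm of this remainder is therefore at most $C\tau_j^2\sum_i(\|D_i\|^2+\|\delta_i\|^2)\le CC_1^2\tau_j^2k$. This proves \eqref{linear}.

Since $\tau_j\le\rho^2$, we have $CC_1^2\tau_j\le\rho$ for small $\rho$. As $\Delta+\tau_jD\in\cD_{j+1}$, it follows from \eqref{linear} that
\[
\tau_j^{-1}\Phi(V_j,\Delta)+(J'-J)Z+J'D\in(K_2+1)\rho\,\cB_k .
\]
By Lemma \ref{cover}, the set on the right is covered by $\exp(Cnk)$ fixed balls of radius $K_1\rho\sqrt k$. We apply Lemma \ref{count} to each ball and each $\Delta$, and obtain
\[
\E(\nu_{j+1}\mid V_0,\dots,V_j)\le\exp(Cnk)(C_2\rho)^{c_2nk}\,\nu_j\le\exp(-nk)\,\nu_j
\]
once $\rho$ is small enough.

We now fix $\rho$. By \eqref{initial}, a constant $L\ge1+C/\tau_0^2$ gives $\E\nu_L\le\exp(-nk)$. On $\cE'$, a solution of \eqref{bad} forces $\nu_L\ge1$ by Step 2. The sum of $\exp(-nk)$ over the allowed values of $k$ is at most $2\exp(-\sqrt n)$, which proves the proposition.
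\end{proof}

\subsection{Proof of Theorem \ref{main}}

We will choose small constants $\chi,\beta,\varepsilon$, in this order, and in this proof $c,C$ do not depend on them. We work on $\cE$ and on the events provided by Propositions \ref{transverse} and \ref{branch}. We also exclude the events of Lemma \ref{weights} for $j=d$ and all $k\in2^{\mathbb Z}$ with $k\ge n^{-1/2}$. The total failure probability is $O(n^{-2})$.

Let $X\in\cA_K$. Permute its columns and multiply them by roots of unity so that $\Delta=X-V$ has norm $\dist(X,V)$. We may assume $\Delta\ne0$. Choose $k\in2^{\mathbb Z}$ with $k/2<\|\Delta\|_F^2\le k$. It suffices to prove that
\begin{equation}\label{goal}
\psi(X)-\psi(V)\notin\varepsilon\cB_k .
\end{equation}
Indeed, every splitting then has $\|a\|>\varepsilon\sqrt k$ or $\|b\|_*>\varepsilon k$, which gives the theorem.

Suppose that \eqref{goal} fails. If $k<n^{-1/2}$, then \eqref{taylor} gives $c\sqrt k\le\|J(V)\Delta\|\le Ck+2\varepsilon\sqrt k$. This is impossible for small $\varepsilon$ and large $n$. So $k\ge n^{-1/2}$. Put
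\[
\Theta=\sum_j\|x_j\|^{2m}\vartheta(x_j)^2 .
\]
If $\Theta\ge\beta^{4m+2}k$, then Proposition \ref{transverse} shows that \eqref{bad} holds with $\gamma=c\beta^{2m+1}$. For small $\varepsilon$ this contradicts Proposition \ref{branch}. Hence $\Theta<\beta^{4m+2}k$.

Call a column $x_j$ \emph{aligned} if $\|x_j\|\ge\beta$ and $\vartheta(x_j)\le1/2$. There are at most $Ck$ columns with $\|x_j\|<\beta$, since each contributes at least $c$ to $\|\Delta\|_F^2$. The number of other columns that are not aligned is at most $4\beta^{-2m}\Theta$. So the sum of $x_j^d$ over all columns that are not aligned has nuclear norm at most $C\beta k$.

For an aligned column, let $\C v_{i(j)}$ be a nearest line and write
\[
x_j=\mu_j(v_{i(j)}+w_j),\qquad w_j\perp v_{i(j)} .
\]
Then $|\mu_j|\le C$ and $\|w_j\|\le C\vartheta(x_j)$, so $\sum_j\|w_j\|^2\le C\beta^{2m+2}k$. Admissibility gives $\sum_j|\langle v_i,x_j\rangle|^{2m}\le C$ for every $i$. Hence at most $C\beta^{-2m}$ aligned columns are assigned to each $i$. Define
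\[
\omega_i=\sum_{j:\,i(j)=i}\mu_j^d-1,\qquad\xi_i=\sum_{j:\,i(j)=i}\mu_j^dw_j,\qquad\Xi=[\xi_i].
\]
Cauchy--Schwarz gives $\|\Xi\|_F^2\le C\beta^2k$. Expanding the aligned terms, we obtain
\[
\psi(X)-\psi(V)=\sum_i\omega_iv_i^d+J(V)\Xi+b',\qquad\|b'\|_*\le C\beta k .
\]
Consequently
\begin{equation}\label{radial}
\sum_i\omega_iv_i^d\in(\varepsilon+C\beta)\cB_k .
\end{equation}

It remains to bound $[\omega]$ from below. Let $r_0$ count the indices $i$ with no assigned column, and let $r_2$ count those with at least two. There are at most $r$ aligned columns, so $r_2\le r_0$. Also $r_0\le[\omega]^2$, because $\omega_i=-1$ when no column is assigned to $i$.

If $x_j$ is the only column assigned to $i$, then $\mu_j^d=1+\omega_i$. Some $d$-th root of unity $\zeta$ therefore satisfies
\[
\|\zeta x_j-v_i\|^2\le C\big(\min(|\omega_i|^2,1)+\|w_j\|^2\big).
\]
Match these pairs, and match the remaining $r_0+r_2$ indices arbitrarily, at a cost of at most $C$ each. This gives
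\[
k/2\le\dist(X,V)^2\le C[\omega]^2+C\beta^2k .
\]
For small $\beta$ we get $[\omega]^2\ge\chi k$ with $\chi=1/(4C)$, a constant that does not depend on $\beta$. Let $\eta$ be given by Lemma \ref{weights} for this $\chi$. If $\beta$ and then $\varepsilon$ are small enough, we have $\varepsilon+C\beta\le\eta$, and \eqref{radial} contradicts that lemma. This proves \eqref{goal}. \qed

\subsection{Best admissible approximation and the Gauss--Newton iteration}

Assume now that $K\ge K_0+1$, so that $V$ is admissible on $\cE$. For $\mathbf p=\psi(V)+\mathbf z$, consider
\[
\text{(STA)}_{\cA_K}\qquad\min_{X\in\cA_K}\tfrac12\|\psi(X)-\mathbf p\|^2 .
\]
A minimizer $\hat X$ exists by compactness.

\begin{corollary}\label{ls}
Under \eqref{model}, with probability at least $1-Cn^{-2}$, the following hold for every $\mathbf z\in\cS^d$ and every minimizer $\hat X$:
\begin{enumerate}
\item $\dist(\hat X,V)\le C\|\mathbf z\|$, and hence $r^{-1/2}\dist(\hat X,V)\le C\|\mathbf z\|/\|\psi(V)\|$;
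\item if $\|\mathbf z\|_\sigma\le c$, then $\dist(\hat X,V)\le C\|P_{T(V)}\mathbf z\|$.
\end{enumerate}
If $\mathbf z$ is a centered Gaussian independent of $V$, with covariance $\sigma^2I$ and $\sigma^2\le c/n$, then $\dist(\hat X,V)^2\le C\sigma^2nr$ with probability at least $1-Cn^{-2}$.
\end{corollary}
\begin{proof}
Put $h=\psi(\hat X)-\psi(V)$. Minimality gives $\|h-\mathbf z\|\le\|\mathbf z\|$, so $\|h\|^2\le2|\langle\mathbf z,h\rangle|$ and $\|h\|\le2\|\mathbf z\|$. The first claim follows from Theorem \ref{main} and \eqref{riesz}.

For the second, arrange that $\Delta=\hat X-V$ has norm $\dist(\hat X,V)$. Theorem \ref{main} and \eqref{taylor} give
\[
c\|\Delta\|_F^2\le\|h\|^2\le C\|P_{T(V)}\mathbf z\|\,\|\Delta\|_F+C\|\mathbf z\|_\sigma\|\Delta\|_F^2 .
\]
The last term is absorbed by the left side when $\|\mathbf z\|_\sigma$ is small.

In the Gaussian case, the proof of Lemma \ref{cover} and Gaussian concentration give $\|\mathbf z\|_\sigma\le C\sigma\sqrt n$ and $\|P_{T(V)}\mathbf z\|^2\le2\sigma^2nr$, except with probability $2\exp(-cn)$.
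\end{proof}

Local convergence of the Gauss--Newton method is well understood; see \cite{BV2}. Theorem \ref{main} replaces the assumption that the initial point is close to the solution by conditions that can be checked.

\begin{corollary}
Under \eqref{model}, with probability at least $1-Cn^{-2}$, the following holds whenever $\|\mathbf z\|\le c$. The minimizer $\hat X$ is unique up to permutations and roots of unity. From every $X_0\in\cA_K$ with $\|\psi(X_0)-\mathbf p\|\le c$, the Gauss--Newton iteration
\[
X\longmapsto\mathcal G(X)=X-J(X)^+(\psi(X)-\mathbf p)
\]
stays among non-defective decompositions and converges geometrically to $\hat X$, up to these symmetries.
\end{corollary}
\begin{proof}
Let $\mathcal U=\{X:\|X-V\|_F\le\varrho\}$, where $\varrho$ is a small constant. On $\mathcal U$ we have $\|A(X)-A(X')\|_\op\le C\|X-X'\|_F$. So $\mathcal U$ lies in the interior of $\cA_K$, and $\sigma_{\min}(J(X))\ge c_0/2$ there.

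The real differential of $\mathcal G$ is $H\mapsto-\mathrm DJ^+(X)[H](\psi(X)-\mathbf p)$. Its norm is at most $C(\varrho+\|\mathbf z\|)\le1/2$. Moreover, $\|\mathcal G(V)-V\|_F\le C\|\mathbf z\|\le\varrho/2$. Thus $\mathcal G$ is a contraction of $\mathcal U$.

By Theorem \ref{main}, both $X_0$ and every minimizer lie in $\mathcal U$ after a symmetry, and $\mathcal G$ commutes with the symmetries. A minimizer in $\mathcal U$ is a critical point of the objective, so it is the unique fixed point of $\mathcal G$.
\end{proof}

\section{Sharpness of the hypotheses}\label{sharp}

Since $\|J(V)\|_\op\le C$, inequality \eqref{intro} can only be improved in its constant. We now examine the restrictions on $r$ and $X$.

\begin{proposition}
Let $nr>N$, and let $V$ be any matrix with $\|A(V)\|_\op<K$. There is $X\in\cA_K$ with $\psi(X)=\psi(V)$ and $\dist(X,V)>0$.
\end{proposition}
\begin{proof}
Every component of the fiber of $\psi$ through $V$ has dimension at least $nr-N>0$. So every neighborhood of $V$ contains infinitely many points of the fiber. Only finitely many of them satisfy $\dist(X,V)=0$.
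\end{proof}

\begin{proposition}
Assume \eqref{model} with $\Lambda=I$ and $r/n^{d-2}\to\infty$. With probability tending to one, there is $X\in\C^{n\times r}$ with columns of norm at most $2$ such that
\[
\|\psi(X)-\psi(V)\|^2\le C\sqrt{rn^{d-2}}=o(r),
\]
while $r-o(r)$ of its columns make an angle at least $\pi/5$ with every line $\C v_i$. In particular $\dist(X,V)^2\ge cr$.
\end{proposition}
\begin{proof}
Let $u=\be_1$ and $s=\lceil C'\sqrt{rn^{d-2}}\,\rceil=o(r)$, where $C'$ is a large constant. With probability tending to one, $\cE$ holds, and $\|v_i\|=1+o(1)$ and $\langle u,v_i\rangle=o(1)$ uniformly in $i$.

For $i\le r-s$ put $x_i=v_i+\zeta_iu$ with $|\zeta_i|=1$. These vectors make an angle $\pi/4+o(1)$ with $\C u$, and hence an angle at least $\pi/5$ with every $\C v_j$. We have
\[
\sum_{i\le r-s}(x_i^d-v_i^d)=uh,\qquad h=\sum_{i\le r-s}\sum_{l=1}^d\binom dl\zeta_i^l\,u^{l-1}v_i^{d-l}.
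\]
For independent uniform phases $\zeta_i$, the tensor $h$ is a sum of independent centered bounded terms. So some choice of phases gives $\|h\|^2\le Cr$. Split $h$ into its $n^{d-2}$ fibers along the last mode. Polarization and Cauchy--Schwarz give $\|uh\|_*\le Cn^{(d-2)/2}\|h\|\le s$.

Thus $-uh/s$ is the mean of a random tensor $x^d$ with $\|x\|\le1$. Following Maurey's sampling argument \cite{Pis}, we take $s$ independent copies of $x$ as the last columns of $X$. The expectation of $\|\sum_{i>r-s}x_i^d+uh\|^2$ is at most $s$, so some choice satisfies this bound. Finally, $\|\sum_{i>r-s}v_i^d\|\le C\sqrt s$ by \eqref{riesz}. Hence $\|\psi(X)-\psi(V)\|\le C\sqrt s$.
\end{proof}

\section{Conclusion}\label{conclusion}

For complex Gaussian vectors with comparable weights, and at any fixed fraction below one of the generic rank, the residual of an admissible decomposition controls its distance to the true one with a dimension-free constant. A computed decomposition can thus be validated, with high probability over $V$, from its residual and the largest eigenvalue of one Gram matrix. Section \ref{sharp} shows that at large rank a small relative residual alone is not sufficient.

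The argument gives no useful estimate of the constant as $\alpha\to1$, and it does not provide an efficient way to find an initial point. Real vectors also require further work, because their Khatri--Rao powers have additional large singular values coming from traces.

\appendix
\section{Proof of Proposition \ref{lower}}\label{app}

We use martingales and resolvents, as is customary for excluding outlying eigenvalues of random matrices \cite{BS}. Let $g_i$ be the columns of $G$. Let $Q_i:\C^n\to\cS^d$ be an isometry onto the tangent space $g_i^m\C^n$, and put
\[
P_i=Q_iQ_i^*,\qquad\cQ_t=[Q_1,\dots,Q_t],\qquad H_t=\cQ_t^*\cQ_t,\qquad S_t=\cQ_t\cQ_t^*=\sum_{i\le t}P_i .
\]
The matrix $H_r$ is the complex form of the Gauss--Newton matrix of \cite{KKM}. The singular values of $\delta\mapsto v^m\delta$ lie between $\|v\|^m/\sqrt d$ and $\|v\|^m$. It therefore suffices to show that $H_r$ has no eigenvalue in $[0,s_0]$, for some constant $s_0>0$.

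The unitary group of $\C^n$ acts irreducibly on $\cS^d$. By Schur's lemma, $\E P_i=(n/N)I$ and $\E(S_t-z)^{-1}=f_tI$, where $f_t=N^{-1}\E\tr(S_t-z)^{-1}$. Throughout this appendix,
\[
z=s+\mathrm iy,\qquad0\le s\le s_0,\qquad y=n^{-1/20},
\]
so that $|z|\le2s_0\le1$ for large $n$.

\subsection{The resolvent on a new tangent space}

\begin{lemma}\label{isotropic}
Let $t<r$, $Q=Q_{t+1}$ and $F=Q^*(S_t-z)^{-1}Q$. Then $\|F-f_tI\|_\op\le n^{-1/10}$, except with probability $\exp(-n^c)$.
\end{lemma}
\begin{proof}
Condition on $Q$, and let $\E_j$ denote expectation given also $g_1,\dots,g_j$. Put $R_j=(S_t-P_j-z)^{-1}$, which is independent of $g_j$. The Woodbury identity gives
\[
F-f_tI=\sum_{j\le t}(\E_j-\E_{j-1})Y_j,\qquad Y_j=F-Q^*R_jQ=-Q^*R_jQ_j\,M_j\,Q_j^*R_jQ,
\]
where $M_j=I-Q_j^*(S_t-z)^{-1}Q_j$. Both $M_j$ and $Y_j$ have operator norm at most $2/y$.

Let $B$ be $R_jQ$ or $R_j^*Q$. Given $B$, the mean of $\|Q_j^*B\|_F^2$ is
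\[
(n/N)\|B\|_F^2\le n^2/(Ny^2)\le Cn^{-9/10},
\]
where we used $d\ge3$. The quantity $\|g_j\|^{2m}\|Q_j^*B\|_F^2$ is within constant factors of the Gaussian polynomial $\sum_a\|B^*(g_j^m\be_a)\|^2$, and $\|g_j\|$ is independent of $P_j$. Hypercontractivity therefore shows that $\|Q_j^*B\|_F^2\le n^{-1/2}$ for both choices of $B$, except with probability $\exp(-n^c)$.

Let $\bar Y_j$ equal $Y_j$ on this event and $0$ elsewhere. Then $\|\bar Y_j\|_\op\le2n^{-9/20}$ and
\[
\E_{j-1}\bar Y_j^*\bar Y_j\le4y^{-2}n^{-1/2}\,\E_{j-1}Q^*R_j^*P_jR_jQ\le4n^{-3/10}\frac nN\,I .
\]
The same bound holds for $\E_{j-1}\bar Y_j\bar Y_j^*$. So the martingale $\sum_j(\E_j-\E_{j-1})\bar Y_j$ has increments of norm at most $b=4n^{-9/20}$, and both of its predictable quadratic variations have norm at most $v=4n^{-3/10}$.

By the matrix Freedman inequality \cite[Corollary 1.3]{Tro}, the norm of such an $n\times n$ martingale exceeds $x$ with probability at most $2n\exp(-x^2/(2v+2bx/3))$. We take $x=n^{-1/10}/2$. The error made by replacing $Y_j$ with $\bar Y_j$ has expected norm at most $(4t/y)\exp(-n^c)$, and Markov's inequality completes the proof.
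\end{proof}

\subsection{Moments of the resolvent}

For an integer $p\ge1$ put $a_{t,p}=N^{-1}\E\tr|H_t-z|^{-2p}$, with $a_{0,p}=0$. We show that, for each fixed $p$ and small $s_0$, these numbers are bounded uniformly in $t\le r$.

Keep the notation of Lemma \ref{isotropic}, and put
\[
\mathcal R=(H_{t+1}-z)^{-1},\quad\mathcal R_0=(H_t-z)^{-1}\oplus0,\quad
U_z=\begin{bmatrix}-(H_t-z)^{-1}\cQ_t^*Q\\ I\end{bmatrix},\quad\Gamma=(-zI-zF)^{-1}.
\]
Block inversion gives $\mathcal R=\mathcal R_0+U_z\Gamma U_{\bar z}^*$, and the last block column of $\mathcal R$ is $U_z\Gamma$. By exchangeability of the $t+1$ blocks,
\begin{equation}\label{exchange}
a_{t+1,p}=\frac{t+1}N\,\E\|\mathcal R^{p-1}U_z\Gamma\|_F^2 .
\end{equation}
Direct computation also gives
\[
U_z^*U_z=U_{\bar z}^*U_{\bar z}=I+Q^*S_t|S_t-z|^{-2}Q=I+y^{-1}\operatorname{Im}(zF).
\]

\medskip\noindent\emph{The case $p=1$.}
Write $a=a_{t,1}$. The matrices $S_t$ and $H_t$ have the same nonzero spectrum. Using Cauchy--Schwarz and $x\le|z|+|x-z|$, we get
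\[
\Big|zf_t+1-\frac{nt}N\Big|\le|z|\sqrt a,\qquad
\frac{\operatorname{Im}(zf_t)}y=\frac1N\E\tr\big(H_t|H_t-z|^{-2}\big)\le|z|a+\sqrt a .
\]
Choose a constant $a_*$ with $4(1-\alpha)^{-2}(3+\sqrt{a_*})+1\le a_*$. Then take $s_0$ so small that $2s_0a_*\le1$ and $2s_0(1+\sqrt{a_*})\le(1-\alpha)/4$. If $a\le a_*$, then on the event of Lemma \ref{isotropic},
\begin{equation}\label{blocks}
\|\Gamma\|_\op\le\frac2{1-\alpha},\qquad\|U_z\|_\op^2=\|U_{\bar z}\|_\op^2\le3+\sqrt{a_*}\,.
\end{equation}
For every fixed $p$, the complementary event contributes at most $y^{-2p}\exp(-n^c)\le1$ to \eqref{exchange}. Since $(t+1)n\le N$, we obtain $a_{t+1,1}\le a_*$. By induction, \eqref{blocks} holds for every $t<r$ on the corresponding event.

\medskip\noindent\emph{The case $p\ge2$.}
Put
\[
\Omega=\|\mathcal R_0^{p-1}U_z\|_F^2=\tr\big(Q^*S_t|S_t-z|^{-2p}Q\big).
\]
The identity $\E P_{t+1}=(n/N)I$ and H\"older's inequality give
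\[
\E\Omega\le n\big(|z|a_{t,p}+a_{t,p}^{1-1/(2p)}\big).
\]
Expand $\mathcal R^{p-1}U_z\Gamma$ as a sum of $2^{p-1}$ products of the form
\[
(\mathcal R_0^{l_1}U_z)\,\Gamma U_{\bar z}^*\,(\mathcal R_0^{l_2}U_z)\cdots\Gamma U_{\bar z}^*\,(\mathcal R_0^{l_h}U_z)\,\Gamma,\qquad l=l_1+\dots+l_h\le p-1 .
\]
The matrix $\mathcal R_0$ is normal, so $\mathcal R_0^jU_z$ and $|\mathcal R_0|^jU_z$ have the same singular values. Apply the three lines theorem for Schatten norms \cite[Chapter 2]{Sim} to $w\mapsto|\mathcal R_0|^{(p-1)w}U_z$. For $1\le j\le p-1$, it bounds the Schatten norm of exponent $2(p-1)/j$ of $\mathcal R_0^jU_z$ by
\[
\|U_z\|_\op^{1-j/(p-1)}\,\Omega^{j/(2p-2)} .
\]
Each product has $n$ columns. By \eqref{blocks} and H\"older's inequality for Schatten norms, its squared Frobenius norm is at most
\[
C_p\,\Omega^{l/(p-1)}n^{1-l/(p-1)}\le C_p(\Omega+n).
\]
Substitution in \eqref{exchange} gives
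\[
a_{t+1,p}\le C_p\big(1+|z|a_{t,p}+a_{t,p}^{1-1/(2p)}\big),
\]
where $C_p$ does not depend on $s_0$. We decrease $s_0$ so that $2s_0C_p\le1/2$. By induction, $a_{t,p}$ is then bounded by a constant for all $t\le r$.

\medskip\noindent\emph{End of the proof.}
Let $s$ range over the multiples of $y$ in $[0,s_0]$. There are at most $2/y$ of them. If $H_r$ has an eigenvalue in $[0,s_0]$, then $\tr|H_r-z|^{-2p}\ge(2y^2)^{-p}$ for one of these values. By Markov's inequality, this has probability at most $CNy^{2p-1}$. For $p=10(d+3)$ this is at most $Cn^{-2}$. \qed

\end{document}
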